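\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sub}{\subseteq}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\Interval}{\mathrm{Interval}}
\newcommand{\Dominance}{\mathrm{Dominance}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Electing the best committee without scores:\\ responsive orders and unimodular constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A committee is to be chosen from $m$ candidates subject to constraints on its composition, and our only guide is an oracle that compares any two sets of candidates. We assume that the order is strictly responsive: the members common to two sets of equal size do not affect their comparison. Most such orders cannot be represented by scores. We show that the best committee can nevertheless be found exactly, in expected polynomial time, whenever the constraints (including those that fix its size) form a totally unimodular system. The same holds for the common bases of two matroids. The hypotheses cannot simply be relaxed: $2^{m^{\Omega(1)}}$ comparisons are needed if a single size constraint is added to a totally unimodular system of dominance constraints, and also if common members are allowed to create ties. For committees of free size and orders responsive across sizes, we determine exactly which finite Boolean constraint languages admit an expected polynomial time election.
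\end{abstract}

\section{Introduction}

A panel that can say which of two shortlists is better cannot always say by how much. This does no harm as long as the panel is free to take its $k$ favourite candidates. It starts to matter when the shortlist must meet quotas by region and by profession, or when one group may not outnumber another. Admitting a strong candidate can then force a long chain of replacements, and the gains along the chain must be weighed against the losses.

The standard remedy is to give each candidate a score and maximise the total. If the constraint matrix is totally unimodular, linear programming does the rest. But this assumes more about the panel than we may wish to. \citet{Ianovski2019} proposed to assume only an order over committees, accessed by comparisons and satisfying a responsiveness axiom, which expresses that candidates contribute independently of one another. He showed that this suffices when the constraints have the shape of a tree. The question is how much of the theory built on scores survives in this model.

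One might hope to recover scores from the comparisons. However, \citet{Kraft1959} showed that the scores need not exist, and we shall see that they usually do not. There is then no objective function to extend to fractional committees, no dual prices, and no weight vector to learn. Indeed there are so many responsive orders that describing one takes superpolynomially many bits.

In this paper we show that total unimodularity suffices all the same, provided that the responsiveness axiom is read as an equivalence. Although the objective has no numbers in it, the quotas do. We can relax them at random and tighten them again, and follow the optimum by comparisons alone.

\subsection{Related work}

Elections with interval constraints were studied by \citet{Bredereck2018} and \citet{Celis2018}, in both cases with a numerical objective. The former maximise a separable score in polynomial time when the labels form two laminar families. \citet{Ianovski2019} introduced dominance constraints and the oracle model used here, and solved the case of disjoint labels with a tree-like dominance graph by dynamic programming. His axiom is essentially the cancelability of \citet{Berger2022}, restricted to sets of equal size.

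Closest on the algorithmic side are \citet{CohenAddad2025}, who optimise a hidden \emph{linear} objective by comparisons. They show that $\widetilde O(m^2)$ comparisons suffice for any family of sets if computation is free, and give efficient algorithms for matroid intersection and other problems. Their queries are more restricted than ours, as only feasible sets may be compared, while our orders are more general. Their general methods depend on the hidden weights, and Theorem~\ref{thm:size} shows that their query bound fails without them. Comparisons have also been used to minimise symmetric submodular functions \citep{Fox2026}. Optimisation over ordered semigroups \citep{Zimmermann1981} dispenses with real numbers, but lets weights be added with repetition, which an order on sets does not.

Our algorithm is a parametric simplex method. Randomised simplex methods for totally unimodular programs with numerical objectives go back to \citet{Dyer1994}. We borrow from \citet{Dadush2016} the idea that a random path meets few cones of a partition into wide cones. They perturb the objective. We perturb the quotas, and use a counting argument in the style of \citet{TaShma2015}. The cones that arise are relatives of the zonotopal tilings of \citet{Backman2019} and of the triangulating signatures of \citet{Ding2023}, which also need not come from weights. In particular, Lemma~\ref{lem:cert} is analogous to a theorem of Nenashev on graphs \citep[Theorem~1.24]{Ding2023}.

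\subsection{Our contribution}

Our main result (Theorem~\ref{thm:main}) is a randomised algorithm that elects the best committee under any strictly responsive order and any totally unimodular system that fixes the committee size. It is always correct and runs in expected polynomial time. It covers two laminar families of quotas, and arbitrary dominance graphs between districts with fixed numbers of seats. We extend it to families that are unimodular only locally, such as matroid intersections and submodular flows (Theorem~\ref{thm:local}). If the order is responsive across sizes, the size need not be fixed in either result.

Two unconditional lower bounds show that we can neither add one arbitrary row to the system (Theorem~\ref{thm:size}) nor weaken the axiom to its one-way form (Theorem~\ref{thm:ties}). For committees of free size, the upper and lower bounds classify all finite Boolean constraint languages (Theorem~\ref{thm:language}).

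\section{Preliminaries}

\subsection{Ordering committees}

Let $C=\set{1,\dots,m}$ be the candidates. We identify a subset of $C$ with its vector in $\set{0,1}^m$. An election determines a weak order $\succeq$ over $2^C$, and an \emph{oracle call} tells us whether $X\succeq Y$ for sets $X,Y$ of our choice.

\begin{definition}
The order $\succeq$ is \emph{strictly responsive} if
\[
X\succeq Y\iff X\cup Z\succeq Y\cup Z
\]
whenever $|X|=|Y|$ and $Z$ is disjoint from $X\cup Y$. It is \emph{fully responsive} if this holds without the condition $|X|=|Y|$.
\end{definition}

The \emph{fixed-cardinality responsiveness} used by \citet{Ianovski2019} is the left-to-right half of strict responsiveness. It allows common members to turn a strict preference into a tie.

\begin{example}
Comparison by total score is strictly responsive, as are leximax and leximin. There are other examples. \citet{Kraft1959} construct a fully responsive order on five candidates in which
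\[
\set{a}\succ\set{b,d},\quad \set{c,d}\succ\set{a,b},\quad \set{b,e}\succ\set{a,d},\quad \set{a,b,d}\succ\set{c,e}.
\]
Each candidate appears equally often on the winning and the losing side, so no scores can explain these comparisons.
\end{example}

For our algorithms we may assume that the order is \emph{linear and fully responsive}. Given a strictly responsive order, we compare sets first by size, then by $\succeq$, and then lexicographically. Among sets of one size, the best under the new order is maximal under the old. Given a fully responsive order, we omit the comparison by size. A new comparison costs at most two oracle calls.

Under such an order the comparison of $X$ with $Y$ depends only on $X-Y$. Call a vector in $\set{0,\pm1}^m$ a \emph{swap}. The swap $X-Y$ is a \emph{gain} if $X\succ Y$ and a \emph{loss} if $Y\succ X$. Thus every non-zero swap is a gain or a loss, and its negative is the other.

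\begin{lemma}\label{lem:sum}
If $u$, $v$ and $u+v$ are swaps and neither $u$ nor $v$ is a gain, then $u+v$ is a loss, unless $u=v=0$.
\end{lemma}
\begin{proof}
For each candidate $c$ the numbers $0,u_c,u_c+v_c$ differ pairwise by at most one. Hence there is an $X$ such that $X$, $X+u$ and $X+u+v$ all lie in $\set{0,1}^m$. Apply transitivity.
\end{proof}

The example shows that we cannot add longer lists of swaps freely: four losses can sum to zero.

\subsection{Acceptable committees}

A \emph{label} is a subset of $C$. A committee $X$ satisfies $\Interval(p,q,\lambda)$ if $p\leq|X\cap\lambda|\leq q$, and $\Dominance(\lambda,\lambda')$ if $|X\cap\lambda|\geq|X\cap\lambda'|$. These, and the requirement $|X|=k$, are linear inequalities. In general we allow an integer system $Ax\leq b$, and call its $0/1$ solutions \emph{acceptable}. The \emph{constrained winner election} problem is to find a $\succeq$-maximal acceptable committee, a \emph{winner}, or to report that none is acceptable.

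A matrix is \emph{totally unimodular} if all its square submatrices have determinant $0$ or $\pm1$. The property survives negating or repeating rows and columns, and adding unit rows and columns. By the Hoffman--Kruskal theorem, if $A$ is totally unimodular and $b$ is integral then every non-empty face of $\set{x:Ax\leq b}$ contains an integer point. For these facts, and for network matrices, see \citet[Chapter~19]{Schrijver1986}.

\begin{example}\label{ex:tu}
The following systems are totally unimodular.
\begin{itemize}
\item Interval constraints on two laminar families of labels, such as a hierarchy of regions and a hierarchy of professions, together with $|X|=k$ \citep{Edmonds1970}.
\item Interval constraints on segments of an axis, such as overlapping age brackets, together with $|X|=k$.
\item The candidates are divided into districts, each with a fixed number of seats and each containing one label, say its women. Arbitrary interval and dominance constraints are imposed on these labels.
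\item Arbitrary interval and dominance constraints on disjoint labels, with no constraint on $|X|$.
\end{itemize}
For the last two, form a tree by joining one path per district (or label) at a common root. The edges are the candidates, with the labelled ones nearest the root. Every row is the signed incidence vector of a path in this tree, so the matrix is the transpose of a network matrix.
\end{example}

\section{Hidden winners and lower bounds}

We begin with what cannot be done. Say that an instance \emph{needs $q$ calls} for a class of orders if no randomised algorithm making fewer calls finds a winner with probability at least $1/2$ for every order in the class. By Markov's inequality, such a bound also applies, up to a constant factor, to the expected cost of an algorithm that is always correct.

\begin{lemma}\label{lem:needle}
Suppose a class contains $N$ orders with unique and pairwise distinct winners. Suppose also that each call is answered differently from some fixed reference order by at most $h$ of them. Then the instance needs $(N/2-1)/h$ calls.
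\end{lemma}
\begin{proof}
Fix the algorithm's coins and run it on the reference order. If it makes at most $q$ calls, all but $qh$ of the $N$ orders give the same run, and its output is right for at most one of those. Averaging over the coins, it succeeds on some order with probability at most $(qh+1)/N$.
\end{proof}

We next build a large family of committees about whose ranking responsiveness says nothing. Let $n\geq3$, and let $\CJ$ be the set of Boolean functions on $\set{0,1}^n$ that depend on at most three variables, so $|\CJ|=O(n^3)$. Treat these functions as candidates. For $s\in\set{0,1}^n$ let $X_s=\set{f\in\CJ:f(s)=1}$, a set of size $|\CJ|/2$.

\begin{lemma}\label{lem:free}
For every linear order $\pi$ over $\set{0,1}^n$ there is a fully responsive linear order $\succ_\pi$ over $2^\CJ$ that ranks the sets $X_s$ according to $\pi$. Each comparison under $\succ_\pi$ depends on at most one, fixed, comparison under $\pi$.
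\end{lemma}
\begin{proof}
Let $L$ be the linear span of the vectors $X_s-X_t$. We first claim that these vectors are the only swaps in $L$. A swap $z\in L$ has the form $z_f=\sum_s\mu(s)f(s)$, where $\mu$ is a signed measure of total mass zero. The marginal $\mu_T$ on a triple $T$ of variables gives every subset of $\set{0,1}^T$ mass $0$ or $\pm1$. Hence $\mu_T=\delta_p-\delta_q$ is a difference of two point masses, possibly equal.

If $z\neq0$ then some variable $i$ has a non-zero marginal. For a triple containing $i$ and $j$ we then have $p_i\neq q_i$, so the marginal on $\set{i,j}$ determines $p_j$ and $q_j$, independently of the triple. This defines strings $s,t$ such that $\mu$ and $\delta_s-\delta_t$ agree on all triples containing $i$, and hence on all pairs. By the same reasoning, a difference of two point masses on a triple is determined by its marginals on pairs. So the two measures agree on all triples, and $z=X_s-X_t$.

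Second, for $\ell\leq3$ an equation $X_{s_1}+\dots+X_{s_\ell}=X_{t_1}+\dots+X_{t_\ell}$ forces the two multisets of strings to be equal. Otherwise cancel the common strings, and choose three variables that together distinguish a remaining $s_i$ from all the remaining $t_j$. The function that tests for agreement with $s_i$ on these variables is counted on the left only. In particular, a non-zero swap $X_s-X_t$ determines $s$ and $t$.

Now fix a vector $w$ orthogonal to $L$ but not to any swap outside $L$. Put $X\succ_\pi Y$ if $w\cdot(X-Y)>0$, or if $X-Y=X_s-X_t$ with $s$ above $t$ in $\pi$. This orders every pair of distinct sets in exactly one way, depending only on $X-Y$. In a cycle of length three, all three differences would be orthogonal to $w$. We would have $\sum_{i\leq3}(X_{s_i}-X_{t_i})=0$ with each $s_i$ above $t_i$, which is impossible as the multisets are equal. So $\succ_\pi$ is transitive.
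\end{proof}

Scores can rank the sets of $m$ candidates in only $2^{O(m^2)}$ ways, as the ranking is determined by the position of the score vector relative to fewer than $3^m$ hyperplanes. The lemma gives $(2^n)!$ responsive orders with $m=O(n^3)$, which differ on sets of equal size. In this sense most responsive orders have no scores.

\begin{theorem}\label{thm:size}
There are instances with singleton labels, dominance constraints and the constraint $|X|=k$ that need $2^{\Omega(m^{1/4})}$ calls, even for fully responsive orders.
\end{theorem}
\begin{proof}
We adapt the reduction from clique of \citet{Ianovski2019}. The candidates are $\CJ$ together with $|\CJ|$ copies of each of the $2n$ literals, so $m=O(n^4)$. Tie each copy to its literal by dominance constraints in both directions, and add $\Dominance(\set{g},\set{f})$ whenever $f$ implies $g$. Let $k=n|\CJ|+|\CJ|/2$. Each $X_s$, together with the copies of its literals, is acceptable.

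Call a conjunction of three literals on distinct variables a \emph{term}. An acceptable committee has room for at most $n$ literals, and a term brings its literals with it. So the committee has at most $\binom n3$ terms. If it has exactly this many, its literals describe a string $s$ and it contains every term true at $s$. These terms force all of $X_s$, which with the copies fills the committee.

Order sets by their number of terms, then by applying $\succ_\pi$ to their members in $\CJ$, and then lexicographically. This order is fully responsive, and its winner corresponds to the top string of $\pi$. Fix a reference $\pi$, and consider the $2^n$ orders obtained by moving one string to the top. Lemma~\ref{lem:needle} applies with $h=2$.
\end{proof}

Without $|X|=k$ these instances are totally unimodular, by Example~\ref{ex:tu}. The next result explains why we need responsiveness to be strict.

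\begin{theorem}\label{thm:ties}
There are totally unimodular systems of interval constraints, fixing the committee size, that need $2^{\Omega(\sqrt m)}$ calls for orders satisfying only fixed-cardinality responsiveness.
\end{theorem}
\begin{proof}
Let $n$ be even. For distinct $i,j\in[n]$ take Boolean variables $\alpha_i$, $\beta_{ij}=\beta_{ji}$ and $\gamma_{ij}$. Each variable $v$ is a \emph{seat} contested by two candidates $(v,0)$ and $(v,1)$, so $m=O(n^2)$. Require exactly one member from each seat, and exactly one from each label $\set{(\beta_{ij},1),(\gamma_{ij},1),(\alpha_i,0)}$. The latter says that $\beta_{ij}+\gamma_{ij}=\alpha_i$. Repeatedly deleting unit columns and rows leaves the incidence matrix of a bipartite graph between the $\alpha$'s and the $\beta$'s, so the system is totally unimodular.

For $S\sub[n]$ of size $n/2$, let $W_S$ be the acceptable committee in which $\alpha$ is the indicator of $S$, $\beta_{ij}=\alpha_i\alpha_j$ and $\gamma_{ij}=\alpha_i(1-\alpha_j)$. Call a set \emph{plausible} if it lies in some $W_S$. A set \emph{reveals} $j$ if it meets the seat $\alpha_j$, or meets both $\beta_{ij}$ and $\gamma_{ji}$ for some $i$. It is \emph{large} if it reveals at least $n/2$ indices. A large set lies in at most $2^{n/2}$ of the $W_S$. Write $X\equiv Y$ if $X$ and $Y$ have the same number of members in every seat and label. In that case both are large or neither is.

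We claim that distinct plausible sets $X\equiv Y$ are large. Let $X\sub W_S$ and $Y\sub W_T$. Let $d(v)$ be the value of $v$ in $Y$ minus its value in $X$, or zero if the sets miss that seat. Then $d\neq0$ and $d(\beta_{ij})+d(\gamma_{ij})=d(\alpha_i)$. If all $d(\alpha_i)$ were zero then, exchanging $X$ and $Y$ if necessary, some pair would have $d(\gamma_{ij})=d(\gamma_{ji})=-1$. But $\gamma_{ij}$ and $\gamma_{ji}$ are not both $1$ in $W_S$. So we may assume $d(\alpha_i)=1$, and hence $i\in T\setminus S$. For every other $j\in T$ we have $\gamma_{ij}=0$ in both $W_S$ and $W_T$. Therefore $d(\beta_{ij})=1$ and $d(\alpha_j)-d(\gamma_{ji})=1$. Thus all of $T$ is revealed, proving the claim.

Fix $S$. Give a set rank $2$ if it lies in $W_S$, rank $1$ if it does not but is plausible or large, and rank $0$ otherwise. The order $\succeq_S$ compares the vectors of seat and label counts lexicographically, and compares equivalent sets by rank. Its unique winner is $W_S$.

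To check the axiom it suffices to consider distinct $X\equiv Y$ with $X\succeq_SY$, and $Z$ disjoint from both. The set $Y\cup Z$ cannot have rank $2$, for then $X$ and $Y$ would be subsets of $W_S$ meeting the same seats. Suppose it has rank $1$. If it is large, so is $X\cup Z$. If it is plausible then so is $Y$, so $X$ is plausible or large, and by the claim large. Either way $X\cup Z$ has rank at least $1$, as required.

Take as reference the order in which ranks $1$ and $2$ are merged, which does not depend on $S$. It disagrees with $\succeq_S$ only on distinct equivalent sets of positive rank, one of which lies in $W_S$. Such sets are large by the claim. Lemma~\ref{lem:needle} applies with $N=\binom n{n/2}$ and $h=2^{n/2+1}$.
\end{proof}

\section{Unimodular constraints and the simplex method}

When strict responsiveness and total unimodularity are both present, the problem is tractable. Throughout this section the system $Ax\leq b$ has rows $a_1,\dots,a_r$, among which are the $2m$ bounds $0\leq x_c\leq1$.

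\begin{theorem}\label{thm:main}
Consider a constrained winner election problem in which:
\begin{enumerate}
\item The matrix $A$ is totally unimodular.
\item Either $\succeq$ is strictly responsive and all acceptable committees have the same size, or $\succeq$ is fully responsive.
\end{enumerate}
There is a randomised algorithm that always solves the problem correctly, runs in expected polynomial time, and makes $O(m^3r\log r)$ oracle calls in expectation.
\end{theorem}

The proof has two steps. We first show that optimality certificates and pivots make sense without scores. We then show that a random sequence of pivots is short.

\subsection{Good bases}

A \emph{basis} is a set $B$ of $m$ row indices such that $A_B$ is non-singular. Its \emph{edges} are the columns $u_i$, $i\in B$, of $-A_B^{-1}$. Thus $a_iu_i=-1$, and $a_lu_i=0$ for the other $l\in B$. By Cramer's rule and total unimodularity, every edge is a swap and $a_ju_i\in\set{0,\pm1}$ for all $j$. A basis is \emph{good} if all its edges are losses.

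\begin{lemma}\label{lem:cert}
If $B$ is good, every non-zero swap $z$ with $A_Bz\leq0$ is a loss.
\end{lemma}
\begin{proof}
Write $z=\sum_{i\in B}s_iu_i$, where $s=-A_Bz$ is a non-negative integer vector. We cannot simply add up the edges, as the partial sums need not be swaps. Instead we use induction on $\sum_is_i$.

If only one $s_i$ is positive then $z=u_i$, since both are swaps. Otherwise consider
\[
Q=\set{u: u\in[-1,1]^m,\ z-u\in[-1,1]^m,\ A_Bz\leq A_Bu\leq0}.
\]
For any $i$ with $s_i>0$ this polytope contains $(z+u_i)/2$, which is not a multiple of $z$. So $Q$ has a vertex $u\notin\set{0,z}$, and $u$ is integral by the Hoffman--Kruskal theorem. Now $u$ and $z-u$ are non-zero swaps whose coefficient vectors are non-negative and sum to $s$. Both are losses by induction, and so is $z$ by Lemma~\ref{lem:sum}.
\end{proof}

We shall vary the right-hand side. For $y\in\RR^r$ let $x_B(y)=A_B^{-1}y_B$, and define the \emph{slack} of a row $j\notin B$ as
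\begin{equation}\label{eq:slack}
\sigma_j^B(y)=y_j-a_jx_B(y)=y_j+\sum_{i\in B}(a_ju_i)y_i.
\end{equation}
This is a linear form with at most $m+1$ non-zero coefficients, each $\pm1$. We say that $B$ \emph{fits} $y$ if all its slacks are non-negative, and \emph{strictly fits} $y$ if all are positive.

If a good basis fits $b$, then $X=x_B(b)$ is the winner. Indeed $X$ is integral and acceptable, and any other acceptable $Y$ has $A_B(Y-X)\leq0$, so $Y-X$ is a loss.

\begin{lemma}\label{lem:unique}
At most one good basis strictly fits any given $y\in\RR^r$.
\end{lemma}
\begin{proof}
Suppose $B\neq B'$ both do. The points $x_B(y)$ and $x_{B'}(y)$ satisfy $Ax\leq y$ with different sets of tight rows. So $x_{B'}(y)-x_B(y)$ is non-zero, and a positive multiple of it lies in
\[
\set{z\in[-1,1]^m: A_Bz\leq0,\ A_{B'}z\geq0}.
\]
This polytope has integral vertices, so it contains a non-zero swap $z$. By Lemma~\ref{lem:cert} both $z$ and $-z$ are losses, which is impossible.
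\end{proof}

\begin{lemma}\label{lem:pivot}
Let $B$ be good. Suppose that $\sigma_j^B(y)<0$ for some $y$ such that $Ax\leq y$ has a solution. With fewer than $m$ comparisons we can find $i\in B$ such that $a_ju_i=-1$ and $B-i+j$ is a good basis.
\end{lemma}
\begin{proof}
Let $I=\set{i\in B:a_ju_i=-1}$. Every solution of $Ax\leq y$ is $x_B(y)$ plus a non-negative combination of edges. Since $x_B(y)$ violates row $j$, the set $I$ is non-empty.

For any $i\in I$ the set $B-i+j$ is a basis, and its edges are $u_i$ and the vectors $u_l+(a_ju_l)u_i$ for $l\in B-i$. These are therefore swaps. In particular $u_l-u_i$ is a non-zero swap for all distinct $l,i\in I$. By Lemma~\ref{lem:sum}, placing $l$ below $i$ when $u_l-u_i$ is a loss defines a linear order on $I$. Find its top element $i$.

Each edge of $B-i+j$ is now an edge of $B$, a sum of two edges of $B$, or a difference $u_l-u_i$ with $l\in I$. These are losses by assumption, by Lemma~\ref{lem:sum}, and by the choice of $i$, respectively.
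\end{proof}

\subsection{Tightening the quotas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Check by linear programming that an acceptable committee exists. Since the entries of $A$ are $0$ or $\pm1$, we may then assume $|b_j|\leq m$ for all $j$.

For each candidate $c$, take the row $x_c\leq1$ if $\set c\succ\emptyset$ and the row $-x_c\leq0$ otherwise. These rows form a good basis $B_0$. Choose integers $\xi_j$ independently and uniformly, from $\set{1,\dots,r}$ if $j\in B_0$ and from $\set{mr+1,\dots,mr+r}$ if not. Put
\[
H=(m+1)r,\qquad \eta=\frac1{2(m+1)H},\qquad \varepsilon=r^{-6},
\]
so that $\|\xi\|_\infty\leq H$. Define the relaxed quotas
\[
y(t)=\tilde b+t\xi,\qquad\text{where }\tilde b_j=b_j+\varepsilon^j.
\]
For $t\geq0$ the system $Ax\leq y(t)$ has a solution, since $y(t)\geq b$.

The powers of $\varepsilon$ only serve to break ties. For a basis $B$ write $\sigma_j^B(y(t))=p_j(\varepsilon)+tq_j$. By \eqref{eq:slack}, $q_j$ is an integer and $p_j$ is an integer polynomial that contains the monomial $\varepsilon^j$, but not $\varepsilon^l$ for any other $l\notin B$. So $p_j$ is a non-zero polynomial, and so is $p_jq_l-p_lq_j$ when $q_l\neq0$. Their coefficients are at most $2m(m+1)^2H\leq r^5$ in absolute value, so neither vanishes at $r^{-6}$. It follows that no slack vanishes for all $t$, and no two slacks of a basis vanish at the same $t$.

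The algorithm lowers $t$ from $2m+1$ to $\eta$, keeping a good basis that fits $y(t)$. At the start $B_0$ fits strictly. Indeed $\sigma_j^{B_0}(b)\geq-2m$ because $x_{B_0}(b)$ is a $0/1$ vector, the powers of $\varepsilon$ contribute more than $-1$, and $\sigma_j^{B_0}(\xi)\geq1$.

Suppose a slack $\sigma_j^B$ of the current basis falls to zero at time $t^*>\eta$. It is negative for all smaller $t$, so Lemma~\ref{lem:pivot} gives a good basis $B'=B-i+j$, to which we move. We have
\[
x_{B'}(y)=x_B(y)-\sigma_j^B(y)u_i,\qquad \sigma_i^{B'}(y)=-\sigma_j^B(y).
\]
So the slack of row $i$ is positive for $t<t^*$. The other slacks of $B'$ equal those of $B$ at $t^*$, where they are positive. Hence $B'$ strictly fits $y(t)$ just below $t^*$, and we continue. A basis that has been left never fits again.

Let us verify that the final basis $B$ gives the winner. It fits $y(\eta)$, and
\[
\|y(\eta)-b\|_\infty\leq\varepsilon+\eta H<\frac1{m+1}.
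\]
By \eqref{eq:slack} each $\sigma_j^B(b)$ exceeds $-1$, and it is an integer. So $B$ fits $b$, and we output $x_B(b)$.

It remains to count the pivots. Fix $\tau>0$, and call a pair $(\xi,B)$ \emph{active} if $B$ is good and fits $\tilde b+t\xi$ for some $t\in[(1-\eta)\tau,\tau]$. Across this window a slack changes by at most $(m+1)H\eta\tau=\tau/2$. So for an active pair
\[
\sigma_j^B(\tilde b+\tau\xi)\geq-\tau/2\qquad\text{for all }j\notin B.
\]
Obtain $\xi'$ from $\xi$ by adding one to every coordinate outside $B$. By \eqref{eq:slack} this raises each of these slacks by $\tau$, so $B$ strictly fits $\tilde b+\tau\xi'$. By Lemma~\ref{lem:unique} the vector $\xi'$ determines $B$, and hence also $\xi$.

There are $(r+1)^r$ possible vectors $\xi'$, and so at most that many active pairs. There are $r^r$ equally likely vectors $\xi$. The expected number of bases used during the window is therefore at most $(1+1/r)^r<e$.

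The interval $[\eta,2m+1]$ is covered by
\[
\left\lceil\eta^{-1}\ln\frac{2m+1}{\eta}\right\rceil=O(m^2r\log r)
\]
windows that do not depend on $\xi$. Each pivot takes fewer than $m$ comparisons, and a polynomial amount of arithmetic on numbers of polynomial length. The theorem follows.
\end{proof}

\section{Matroids and constraint languages}

Matroid constraints are not totally unimodular in general, and can take exponentially many inequalities to write down. We can handle them too, because we only need unimodularity near one committee at a time. For a family $\CF\sub\set{0,1}^m$ and $X\in\CF$, let $K_X$ be the cone generated by the vectors $Y-X$, $Y\in\CF$.

\begin{definition}
The family $\CF$ is \emph{locally unimodular} if in polynomial time we can find one of its members and, given any $X\in\CF$, a totally unimodular matrix $M$ such that
\[
K_X=\set{z: M(z,f)\leq0\text{ for some vector }f\geq0}.
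\]
\end{definition}

\begin{example}
Let $\CF$ be the non-empty family of common bases of two matroids, given by independence oracles. Its convex hull is the intersection of the two base polytopes \citep{Edmonds1970}. The tangent cone of a base polytope at a point is generated by its feasible exchange directions $e_c-e_d$ \citep{Fujishige2005}. Collect these directions at $X$ as the columns of matrices $D_1$ and $D_2$. Then $K_X$ is described by $z-D_1f_1=0$ and $-z+D_2f_2=0$. The matrix of these equations is the incidence matrix of a digraph, so $\CF$ is locally unimodular.

More generally, let the candidates be the arcs of a digraph with incidence matrix $\partial$. Let $P$ be the base polytope of an integer submodular function, given by a value oracle. The $0/1$ submodular flows have convex hull $\set{x\in[0,1]^m:\partial x\in P}$ \citep{EdmondsGiles1977}. Here $K_X$ is described by sign constraints on $z$ and by $\partial z-Df=0$, where the exchange directions $D$ of $P$ at $\partial X$ are found by submodular minimisation. This is again an incidence matrix.
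\end{example}

\begin{theorem}\label{thm:local}
Suppose the acceptable committees form a locally unimodular family $\CF$, and that condition 2 of Theorem~\ref{thm:main} holds. Then a winner can be found in expected polynomial time.
\end{theorem}
\begin{proof}
We use the familiar device of releasing one candidate at a time. Let $\CF_i$ consist of the members of $\CF$ that agree with the initial member on all candidates after $i$. It suffices to find the best member of $\CF_i$, given the best member $X$ of $\CF_{i-1}$.

Replace $x_c$ by $1-x_c$ for each $c\in X$. This preserves full responsiveness and total unimodularity, so we may assume $X=0$. Let $K^j$ be the part of $K_X$ supported on $\set{1,\dots,j}$. It is generated by the members of $\CF$ with such support. We make the following claim.

\begin{quote}
If $K^{j-1}$ contains no gain, then the best $0/1$ vector $z$ in $K^j$ belongs to $\CF$, and can be found in expected polynomial time.
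\end{quote}

The theorem follows. The cone $K^0=\set0$ has no gain. If $j<i$ and $K^{j-1}$ has no gain, the claim gives $z\in\CF_{i-1}$, so $z=0$ and $K^j$ has no gain either. For $j=i$ the claim then gives the best member of $\CF_i$.

To prove the claim, write $K^j$ as the projection of the cone $\widehat K$ of points $(y,f)\geq0$ such that $M(y,f)\leq0$ and $y$ is supported on $\set{1,\dots,j}$. Every integer point $p\neq0$ of $\widehat K$ is a sum of $0/1$ points of $\widehat K$. Indeed, the polytope $\set{q\leq1: q\in\widehat K,\ p-q\in\widehat K}$ is integral and contains a small multiple of $p$, so we can subtract a non-zero vertex from $p$ and repeat. Also, by the Hoffman--Kruskal theorem, every integer point of $K^j$ lifts to an integer point of $\widehat K$. So any integer $y\in K^j$ with $y_j=1$ can be written as
\[
y=y'+v_1+\dots+v_\ell,
\]
where $y'$ is the projection of a $0/1$ point of $\widehat K$ and the $v$'s are $0/1$ vectors in $K^{j-1}$.

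Suppose that $y-z$ is a swap. The partial sums of
\begin{equation}\label{eq:chain}
y-z=(y'-z)+v_1+\dots+v_\ell
\end{equation}
increase coordinatewise from one swap to another, so all are swaps. None of the summands is a gain. By Lemma~\ref{lem:sum}, $y-z$ is a loss unless all the summands are zero.

If $z\neq0$ then $z$ is a gain, so $z_j=1$, and taking $y=z$ in \eqref{eq:chain} gives $z=y'$. So in every case $z$ is the projection of a $0/1$ point of $\widehat K$. We find it by applying Theorem~\ref{thm:main} to these points $(y,f)$, ordered first by $y$ and then lexicographically by $f$.

It remains to show that a non-zero $z$ lies on an extreme ray of $K^j$. Such a ray is generated by a member of $\CF$, which must then equal $z$. Suppose instead that the smallest face $G$ of $K^j$ containing $z$ has dimension at least two. Among the non-zero vectors $d$ in the span of $G$ with $d_j=0$, choose one of minimal support. By minimality, the set
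\[
\set{y\in G:\ \|y-z\|_\infty\leq1,\ y_c=z_c\text{ whenever }d_c=0}
\]
is a segment in direction $d$, and $z$ lies in its relative interior. It is the projection of a face of $\widehat K$ cut by integer bounds, so its endpoints are integral. After rescaling $d$, the endpoints are thus $z+d$ and $z-d$, where $d$ is a non-zero swap. Applying \eqref{eq:chain} to each shows that $d$ and $-d$ are both losses, a contradiction.
\end{proof}

Finally, suppose an election designer may use any constraints from a fixed repertoire. A \emph{constraint language} is a finite set $\Gamma$ of Boolean relations. A constraint applies one of them to the membership bits of a tuple of candidates, and nothing else restricts the committee or its size. For example, $x\leq y$ is a dominance constraint between singletons. The boundary of tractability turns out to be the one known for scores \citep{Jonsson2000}, but here it needs no complexity assumption.

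\begin{theorem}\label{thm:language}
Let $\Gamma$ be a constraint language. For fully responsive orders, a winner can be found in expected polynomial time if either of the following holds:
\begin{enumerate}
\item Every relation in $\Gamma$ is a conjunction of conditions $x=0$, $x=1$, $x\leq y$.
\item Every relation in $\Gamma$ is a conjunction of conditions $x=0$, $x=1$, $x=y$, $x\neq y$.
\end{enumerate}
For every other $\Gamma$ there are instances that need $2^{\Omega(m^{1/3})}$ calls.
\end{theorem}
\begin{proof}
The first case is totally unimodular, so Theorem~\ref{thm:main} applies. In the second, each connected component of the conditions has at most two valid assignments, and we take the better one in each.

For the lower bound, call a non-empty relation \emph{definable} if it is a projection of the set of score-maximal acceptable committees, for some instance and some scores. Definability is preserved by projection, and by non-empty conjunction (add the scores). It is also preserved by keeping only the tuples that maximise a linear function (add a small multiple of it to the scores).

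We claim that NAND or OR is definable. Suppose first that some $R\in\Gamma$ is not the conjunction of its projections on at most two coordinates. Then there is a minimal partial assignment $a$ that does not extend to $R$ and has at least three coordinates. Project $R$ on these coordinates and maximise agreement with $a$. By minimality this leaves exactly the tuples that differ from $a$ in one place. Projecting on two coordinates where $a$ has the same value gives NAND or OR. Suppose instead that every relation is the conjunction of these projections, and that none of the projections is NAND or OR. Since both cases of the theorem fail, they include an implication and $\neq$, which compose to NAND. This proves the claim.

From NAND or OR we obtain $\neq$ by maximising or minimising $x+y$, so NAND is definable in either case. Three NANDs and maximisation of $x+y+z$ define the relation $x+y+z=1$. This defines every non-empty Boolean relation by conjunction and projection \citep{Schaefer1978}. With one gadget of constant size for each function in $\CJ$, we obtain an instance with $m=O(n^3)$ whose score-maximal committees project onto the sets $X_s$. Order sets by score, then by $\succ_\pi$, and then lexicographically, and conclude as in Theorem~\ref{thm:size}.
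\end{proof}

\section{Conclusion}

We have shown that scores can be dispensed with under totally unimodular and locally unimodular constraints. Comparisons under a strictly responsive order are enough to elect the best committee of a fixed size in expected polynomial time. One additional size constraint, or the one-way form of the axiom, can make this impossible. The tree-like case of \citet{Ianovski2019} tolerates both, so his theorem and ours are incomparable.

Our algorithm uses randomness, and we do not know whether a deterministic one exists. The larger question is whether scores ever help when they make the problem easy. In our hard instances for fully responsive orders, maximising a score over the same class of constraints is NP-hard. It would be interesting to find a class of constraints over which every score can be maximised in polynomial time but strictly responsive orders need superpolynomially many comparisons, or to prove that there is none.

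\end{document}
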